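# A Short Convergence Proof for Sparse Graphical Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DGLASSO algorithm of Chouzenoux and Elvira learns a sparse transition matrix and a sparse precision matrix in a linear-Gaussian state-space model. Its convergence to a critical point was derived from a general theory of inertial block methods and the nonsmooth Kurdyka-Łojasiewicz property. This work gives a short direct proof. In square-root coordinates the penalized loss becomes real-analytic, and each block update does at least as well as a small gradient step. The classical Łojasiewicz inequality, used at one point, then gives convergence without any subgradient estimate. We also show that the printed theorem needs one correction, since bounded precision iterates can approach singular matrices. Our proof covers every instance in which the printed statement is true.

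## 1. Introduction

State-space models describe a time series through a hidden Markov process. In the linear-Gaussian case, the transition matrix and the precision matrix of the state noise define two graphs on the hidden coordinates.

**Graphical inference.** Chouzenoux and Elvira (2024) estimate both graphs by minimizing an $\ell_1$-penalized negative log-likelihood. Their algorithm, DGLASSO, alternates between two proximal expectation-maximization (EM) updates. Their main result, Theorem 2, states that the exact iterates converge to a critical point if they are bounded.

**Nonsmooth convergence theory.** The original proof, which is the only one we know, identifies DGLASSO with an instance of TITAN (Hien et al., 2023). It checks the assumptions of Theorems 6 and 8 of that work and obtains the Kurdyka-Łojasiewicz (KŁ) property from o-minimal geometry. Underneath lies the method of Attouch et al. (2013) and Bolte et al. (2014). That method constructs and bounds a subgradient at each new iterate, applies a nonsmooth KŁ inequality, and sums a recursion linking consecutive steps.

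**Smooth convergence theory.** For analytic losses there is an easier argument, due to Absil et al. (2005). It applies when the decrease of the loss controls the gradient at the *current* iterate. For smooth majorization-minimization, such control follows from comparison with a gradient step (see Lange et al., 2021, Propositions 2.8 and 2.12). With an $\ell_1$ penalty, this control fails in the original coordinates.

**Parametrizations.** The substitution $z=u^2-v^2$, known as the Hadamard difference parametrization, makes an $\ell_1$ penalty smooth (Hoff, 2017). Ouyang et al. (2024) transfer KŁ exponents from the penalized problem to the smooth one. Parametrizations have also been used to derive Łojasiewicz-type inequalities on low-rank varieties (Schneider and Uschmajew, 2015, Proposition 2.2) and for Bregman methods (Chen et al., 2026). Our observation is that this substitution brings the unmodified DGLASSO iterates within reach of the smooth argument.

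### 1.1 Summary of our main contributions

- We reduce DGLASSO to one inequality between loss values (Lemma 1). Three choices of test point give descent, a gradient bound, and criticality of the limit.
- We prove convergence under a necessary and sufficient condition (Theorem 1). The only non-elementary tool is the gradient inequality for real-analytic functions. No result of Chouzenoux and Elvira and no abstract convergence theorem is used.
- We show that boundedness is automatic but does not always suffice (Section 5). The original proof takes the loss to be lower semicontinuous, and we determine exactly when this holds.

## 2. Preliminaries

### 2.1 Notation

Let $\mathcal S_N$ and $\mathcal S_N^{++}$ be the symmetric and the positive definite $N\times N$ matrices. Pairs $Z=(A,P)$ belong to $E=\mathbb R^{N_x\times N_x}\times\mathcal S_{N_x}$, and the parameter domain is the open set $\Omega=\mathbb R^{N_x\times N_x}\times\mathcal S_{N_x}^{++}$. We write $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices, $\|\cdot\|_1$ for the sum of absolute entries, and $\odot$ for the entrywise product. All balls have positive radius.

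### 2.2 Considered model

For $k=1,\dots,K$, let
$$x_k=Ax_{k-1}+q_k,\qquad y_k=H_kx_k+r_k,$$
where $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $q_k\sim\mathcal N(0,P^{-1})$ and $r_k\sim\mathcal N(0,R_k)$ are independent. The quantities $\mu_0$, $\Sigma_0\succ0$, $H_k$ and $R_k\succ0$ are known. We abbreviate $x=x_{0:K}$ and $y=y_{1:K}$.

Given $\lambda_A,\lambda_P>0$, the loss is $\mathcal L=\mathcal L_{1:K}+\mathcal L_0$ on $\Omega$, and $+\infty$ elsewhere, with
$$\mathcal L_{1:K}(Z)=-\log p(y\mid Z),\qquad \mathcal L_0(Z)=\lambda_A\|A\|_1+\lambda_P\|P\|_1 .$$
A *critical point* is a point $Z\in\Omega$ with $0\in\nabla\mathcal L_{1:K}(Z)+\partial\mathcal L_0(Z)$, where $\partial$ is the convex subdifferential. This agrees with the definition by the limiting subdifferential of $\mathcal L$, which is empty outside $\Omega$.

### 2.3 Problem statement

For $Z,\widetilde Z\in\Omega$, the EM function is
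$$\mathcal Q(Z;\widetilde Z)=\frac12\sum_{k=1}^K\mathbb E_{\widetilde Z}\big[(x_k-Ax_{k-1})^\top P(x_k-Ax_{k-1})\,\big|\,y\big]-\frac K2\log\det P .$$
Expanding the quadratic form gives the trace expression used by Chouzenoux and Elvira, up to an additive constant. Their Kalman filter and smoother evaluate the conditional moments. Given $Z^{(0)}\in\Omega$ and $\theta_A,\theta_P>0$, exact DGLASSO is
$$
\begin{aligned}
A^{(i+1)}&=\operatorname*{argmin}_{A}\ \mathcal Q\big(A,P^{(i)};Z^{(i)}\big)+\lambda_A\|A\|_1+\frac{\|A-A^{(i)}\|^2}{2\theta_A},\\
P^{(i+1)}&=\operatorname*{argmin}_{P\succ0}\ \mathcal Q\big(A^{(i+1)},P;Z^{(i+1/2)}\big)+\lambda_P\|P\|_1+\frac{\|P-P^{(i)}\|^2}{2\theta_P},
\end{aligned}
$$
where $Z^{(i)}=(A^{(i)},P^{(i)})$ and $Z^{(i+1/2)}=(A^{(i+1)},P^{(i)})$. Both objectives are strongly convex, and the second tends to $+\infty$ at singular matrices. Hence both minimizers exist and are unique. We study the convergence of $(Z^{(i)})_{i\in\mathbb N}$.

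We call each of the two updates a *half-step*. A *competitor* for a half-step $Z\to Z'$ is a point of $\Omega$ that agrees with $Z$ in the block not being updated.

### 2.4 The Łojasiewicz inequality

We use the following classical result (Łojasiewicz, 1965, p. 92). If $G$ is real-analytic near a point $W^*$ of a Euclidean space, then there are $\alpha\in(0,1)$ and $c>0$ such that
$$|G(W)-G(W^*)|^\alpha\le c\,\|\nabla G(W)\|\qquad\text{for all $W$ near $W^*$.}\tag{1}$$

## 3. Proposed approach

### 3.1 A comparison inequality

The first lemma rests on the EM bound of Dempster et al. (1977), in the proximal form of Chrétien and Hero (2000). Put $a=1/(2\max\{\theta_A,\theta_P\})$.

**Lemma 1.** *The function $\mathcal L_{1:K}$ is real-analytic on $\Omega$. For every closed ball $B\subset\Omega$ there is $b>0$ such that each half-step $Z\to Z'$ with $Z\in B$, and each competitor $Y\in B$, satisfy*
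$$\mathcal L(Z')+a\|Z'-Z\|^2\le\mathcal L(Y)+b\|Y-Z\|^2.\tag{2}$$

**Proof.** The vector $(x,y)$ is Gaussian, with mean and covariance polynomial in $A$ and $P^{-1}$. The covariance of $y$ is positive definite. The Gaussian density and conditioning formulas therefore show that $\mathcal L_{1:K}$ is analytic on $\Omega$ and that $\mathcal Q$ is analytic on $\Omega^2$. Jensen's inequality gives
$$\mathcal Q(Y;Z)-\mathcal Q(Z;Z)=\mathbb E_Z\Big[-\log\frac{p(x,y\mid Y)}{p(x,y\mid Z)}\,\Big|\,y\Big]\ge-\log\frac{p(y\mid Y)}{p(y\mid Z)}=\mathcal L_{1:K}(Y)-\mathcal L_{1:K}(Z).$$
Let $D(Y;Z)\ge0$ be the difference between the two ends. It vanishes at $Y=Z$, and so does its gradient in $Y$, since this is a minimum. By Taylor's formula, $D(Y;Z)\le b_0\|Y-Z\|^2$ on $B\times B$ for some $b_0$.

The point $Z'$ minimizes $\mathcal L(Y)+D(Y;Z)+\|Y-Z\|^2/(2\theta)$ over all competitors $Y$, with $\theta\in\{\theta_A,\theta_P\}$. This gives (2) with $b=b_0+1/(2\min\{\theta_A,\theta_P\})$. ∎

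### 3.2 Building an analytic majorizing function

For $W=(U,V)\in E^2$ and $Z\in E$, set
$$\pi(W)=U\odot U-V\odot V,\qquad \sigma(Z)=\big(\sqrt{Z_+},\sqrt{Z_-}\big),$$
where positive parts, negative parts and roots are entrywise. Both maps are continuous and act block by block, and $\pi(\sigma(Z))=Z$. Write $W_A=(U_A,V_A)$ and $W_P=(U_P,V_P)$ for the two blocks of $W$. The function
$$G(W)=\mathcal L_{1:K}(\pi(W))+\lambda_A\|W_A\|^2+\lambda_P\|W_P\|^2$$
is analytic on the open set $\pi^{-1}(\Omega)$. Since $|u^2-v^2|\le u^2+v^2$, with equality when $uv=0$,
$$\mathcal L(\pi(W))\le G(W),\qquad G(\sigma(Z))=\mathcal L(Z).\tag{3}$$
Its gradient with respect to $W_P$ is
$$\nabla_PG(W)=2\lambda_PW_P+2\,(U_P\odot T,\,-V_P\odot T),\qquad T=\nabla_P\mathcal L_{1:K}(\pi(W)).\tag{4}$$

## 4. Convergence analysis

### 4.1 Descent property

Taking $Y=Z$ in (2) shows that no half-step increases $\mathcal L$. Let
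$$\delta_i=\big(\mathcal L(Z^{(i)})-\mathcal L(Z^{(i+1)})\big)^{1/2}.$$
The two half-steps move orthogonal blocks, so adding their inequalities gives
$$\|Z^{(i+1/2)}-Z^{(i)}\|\le\|Z^{(i+1)}-Z^{(i)}\|\le\delta_i/\sqrt a.\tag{5}$$
The same quantity controls the gradient of $G$ at the current iterate.

**Lemma 2.** *For every $Z^*\in\Omega$ there are $\rho,C>0$ such that*
$$\|\nabla G(\sigma(Z^{(i)}))\|\le C\delta_i$$
*whenever $Z^{(i)}$ and $Z^{(i+1/2)}$ lie within distance $2\rho$ of $Z^*$.*

**Proof.** Fix a closed ball $B\subset\Omega$ centered at $Z^*$, and a closed ball $B'$ centered at $\sigma(Z^*)$ with $\pi(B')\subset B$. On $B'$, the maps $\nabla G$ and $\pi$ are bounded and Lipschitz. Choose $\rho$ so that $\|Z-Z^*\|\le2\rho$ puts $\sigma(Z)$ in the ball concentric with $B'$ of half its radius. The constants below do not depend on $Z$ or $i$.

Consider a half-step $Z\to Z'$ from such a point. Let $W=\sigma(Z)$, and let $g$ be $\nabla G(W)$ with the block not being updated set to zero. For some $t_0>0$ and all $t\in(0,t_0]$ we have $W-tg\in B'$, so $\pi(W-tg)$ is a competitor in $B$. By (2), (3) and Taylor's formula, there is $M>0$ with
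$$\mathcal L(Z')\le G(W-tg)+b\|\pi(W-tg)-\pi(W)\|^2\le\mathcal L(Z)-t\|g\|^2+Mt^2\|g\|^2 .$$
Take $t=\min\{t_0,1/(2M)\}$. Each half-step lowers $\mathcal L$ by at most $\delta_i^2$, so
$$\|\nabla_AG(\sigma(Z^{(i)}))\|\le\sqrt{2/t}\;\delta_i,\qquad\|\nabla_PG(\sigma(Z^{(i+1/2)}))\|\le\sqrt{2/t}\;\delta_i .$$

The points $\sigma(Z^{(i)})$ and $\sigma(Z^{(i+1/2)})$ have the same block $W_P$, and $\nabla_P\mathcal L_{1:K}$ is Lipschitz on $B$. By (4) and (5), the values of $\nabla_PG$ at these two points differ by at most a constant times $\delta_i$. The claim follows. ∎

### 4.2 Convergence guarantees

**Theorem 1.** *The exact DGLASSO sequence converges to a critical point of $\mathcal L$ if and only if it has a cluster point in $\Omega$. In particular, if $\mathcal L$ is lower semicontinuous, every bounded DGLASSO sequence converges to a critical point of $\mathcal L$.*

**Proof.** Critical points lie in $\Omega$, so the condition is necessary. Conversely, let $Z^*=(A^*,P^*)\in\Omega$ be a cluster point. By descent and continuity of $\mathcal L$ on $\Omega$, the gaps $e_i=\mathcal L(Z^{(i)})-\mathcal L(Z^*)$ decrease to zero. Hence $\delta_i^2=e_i-e_{i+1}\to0$.

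• *Convergence.* Take $\rho$ and $C$ from Lemma 2. Reduce $\rho$ so that (1), with $W^*=\sigma(Z^*)$, holds at $\sigma(Z)$ whenever $\|Z-Z^*\|<\rho$. Choose $i_0$ such that $\delta_i\le\rho\sqrt a$ for all $i\ge i_0$.

Suppose that $i\ge i_0$ and $\|Z^{(i)}-Z^*\|<\rho$. Lemma 2 applies by (5), so (1) and (3) give $e_i^\alpha\le cC\delta_i$. If $e_i>0$, concavity of $s\mapsto s^{1-\alpha}$ yields
$$e_i^{1-\alpha}-e_{i+1}^{1-\alpha}\ge(1-\alpha)\frac{\delta_i^2}{e_i^\alpha}\ge\frac{1-\alpha}{cC}\,\delta_i .$$
With $\kappa=cC/((1-\alpha)\sqrt a)$, we deduce from (5) that
$$\|Z^{(i+1)}-Z^{(i)}\|\le\kappa\big(e_i^{1-\alpha}-e_{i+1}^{1-\alpha}\big).\tag{6}$$
If $e_i=0$, both sides of (6) vanish.

Now put $h_i=\|Z^{(i)}-Z^*\|+\kappa e_i^{1-\alpha}$. By (6), $h_{i+1}\le h_i$ whenever $i\ge i_0$ and $h_i<\rho$. Since $Z^*$ is a cluster point, $\liminf h_i=0$. Thus $(h_i)$ is eventually nonincreasing and tends to zero, so $Z^{(i)}\to Z^*$.

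• *Criticality.* Fix $A$ near $A^*$. Apply (2) to the first half-step with $Y=(A,P^{(i)})$, and let $i\to\infty$:
$$\mathcal L(Z^*)\le\mathcal L(A,P^*)+b\|A-A^*\|^2 .$$
So $A^*$ locally minimizes the right side, which is a smooth function plus the convex function $\lambda_A\|\cdot\|_1$. Therefore $-\nabla_A\mathcal L_{1:K}(Z^*)\in\lambda_A\,\partial\|\cdot\|_1(A^*)$. The second half-step, with $Y=(A^{(i+1)},P)$, gives the corresponding inclusion for $P^*$. Hence $Z^*$ is critical.

• *Bounded sequences.* A bounded sequence has a cluster point $Z^*\in E$. If $\mathcal L$ is lower semicontinuous, then $\mathcal L(Z^*)\le\mathcal L(Z^{(0)})<\infty$, so $Z^*\in\Omega$. ∎

### 4.3 Discussion

**Relation to the original statement.** The original proof treats $\mathcal L$ as a sum of lower semicontinuous functions on all of $E$. The last sentence of Theorem 1 is the original theorem in that setting. The first sentence assumes nothing on the model, and its condition is implied by the original conclusion. It therefore proves the printed statement wherever that statement is true.

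**The role of square roots.** A unit proximal step for $|z|$ from $z=\varepsilon\in(0,1)$ lowers the loss by only $\varepsilon$, although the slope is $1$. So Lemma 2 has no analogue in the original coordinates. In square-root coordinates the slope is $2\sqrt\varepsilon$, which has the required size. This is why the proof needs no subgradient bound, no nonsmooth KŁ inequality, and no recursion between consecutive step lengths.

## 5. The boundedness assumption

This section explains the form of Theorem 1 and is not used in its proof. Define the observability matrix
$$\mathcal O(A)=\sum_{k=1}^K\sum_{m=0}^{k-1}(H_kA^m)^\top H_kA^m .$$

**Proposition 1.**

1. *The DGLASSO sequence is always bounded.*
2. *Every cluster point $(A^*,P^*)$ with $\mathcal O(A^*)\succ0$ lies in $\Omega$.*
3. *The loss $\mathcal L$ is lower semicontinuous on $E$ if and only if $\bigcap_k\ker H_k=\{0\}$.*

**Proof.** See Appendix A. ∎

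Thus DGLASSO converges to a critical point from every initialization when $\bigcap_k\ker H_k=\{0\}$. This covers all experiments of Chouzenoux and Elvira, where $H_k=\mathrm{Id}$. For general $H_k$, one observable cluster point suffices. Boundedness alone does not, as the following examples show.

**Example 1.** Let $N_x=1$ and $H_k=0$. Then $\mathcal L_{1:K}$ is constant, so $\partial\mathcal L/\partial P=\lambda_P>0$ throughout $\Omega$. The iterates are bounded, but $\mathcal L$ has no critical point.

**Example 2.** Let $N_x=2$, $H_k=(1,0)$, $\mu_0=0$ and $\Sigma_0=\mathrm{Id}$, with arbitrary data. At a diagonal pair $(A,P)$, the second state coordinate is centered and independent of the first coordinate and of $y$. The subproblem at such a pair is then invariant under conjugation by $\operatorname{diag}(1,-1)$, so its unique minimizer is diagonal. A diagonal initialization therefore gives diagonal iterates.

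On diagonal pairs, $\mathcal L_{1:K}$ does not depend on $P(2,2)$, so $\partial\mathcal L/\partial P(2,2)=\lambda_P>0$. No cluster point is critical.

## 6. Conclusion

DGLASSO can be analyzed as a smooth descent method, because each update does at least as well as a small gradient step on an analytic majorant in square-root coordinates. This comparison and the classical Łojasiewicz inequality prove convergence to a critical point. The only exception is when every cluster point has a singular precision matrix, and in that case the conclusion is false.

## Appendix A. Proof of Proposition 1

Let $\Gamma(Z)$ be the covariance of $y$. It dominates $\operatorname{diag}(R_1,\dots,R_K)$, so its eigenvalues have a positive lower bound independent of $Z$. Moreover,
$$\mathcal L(Z)\ge\tfrac12\log\det\Gamma(Z)+\mathcal L_0(Z).$$
Hence both $\mathcal L_0$ and $\Gamma$ are bounded on each sublevel set of $\mathcal L$. Together with descent, this proves item 1.

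The vector $y_k$ is a sum of independent terms that include $H_kA^mq_{k-m}$ for $0\le m<k$. Therefore
$$\operatorname{tr}\Gamma(Z)\ge\operatorname{tr}\big(P^{-1}\mathcal O(A)\big).$$
If points of one sublevel set converge to $(A^*,P^*)$ with $\mathcal O(A^*)\succ0$, their matrices $P^{-1}$ stay bounded, so $P^*\succ0$. This proves item 2.

If $\bigcap_k\ker H_k=\{0\}$, then $\mathcal O(A)\succeq\sum_kH_k^\top H_k\succ0$ for every $A$. The closure of each sublevel set then lies in $\Omega$, where $\mathcal L$ is continuous. So the sublevel sets are closed.

Conversely, let $v$ be a unit vector in every $\ker H_k$. Take $A=0$ and $P_n=(\mathrm{Id}+nvv^\top)^{-1}$. The law of $y$ does not depend on $n$, so $\mathcal L(0,P_n)$ is bounded. But $P_n\to\mathrm{Id}-vv^\top$, which is singular, so $\mathcal L=+\infty$ at the limit. This proves item 3. ∎
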